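# A SHORT PROOF OF GLOBAL CONVERGENCE FOR ADAPTIVE TRUST REGION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Shi, Zhang and Shen for adaptive trust region methods. The hypotheses are theirs: a twice continuously differentiable objective, a bounded level set, bounded model matrices and arbitrary descent directions. At each iteration we fix one test point and examine only the last trust region that contains it. This shows at once that the inner loop ends and that the objective decreases sufficiently, without a Cauchy decrease lemma or a separate analysis of the radius. The same device proves the theorem when the objective is only once continuously differentiable.

**Keywords.** Adaptive trust region method, unconstrained optimization, global convergence.

## 1. INTRODUCTION

Trust region methods are a standard tool of nonlinear optimization, largely because they converge from remote starting points [2, 8]. We study them for the problem

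$$\min f(x),\quad x\in\mathbb R^n. \tag{1}$$

The following notation is used:

- $x_k$ is the $k$-th iterate, $g=\nabla f$ and $H=\nabla^2 f$;
- $f_k=f(x_k)$, $g_k=g(x_k)$ and $H_k=H(x_k)$;
- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm;
- $B_k$ is a symmetric matrix, possibly indefinite.

A trial step at $x_k$ is a global solution of the subproblem

$$\min\ m_k(d)=g_k^Td+\tfrac12 d^TB_kd\quad\text{s.t.}\quad\|d\|\le\alpha. \tag{2}$$

Adaptive methods compute the radius $\alpha$ from local data. Sartenaer [10] did this at the starting point, and Zhang, Zhang and Liao [13] at every iterate. Shi, Zhang and Shen [12] derived the radius from an arbitrary descent direction $q_k$; see also [6, 11]. Their main result [12, Theorem 3.1] is that $g_k^Tq_k/\|q_k\|\to0$ under hypotheses (H1) and (H2) below, unless the method stops at a stationary point.

Besides Taylor's formula and the convergence of $\{f_k\}$, the usual proofs of such results have three stages:

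- (a) a Cauchy-type bound for the predicted reduction as a function of the radius;
- (b) a proof that only finitely many trials in a row can be rejected;
- (c) a proof that the accepted radius is not too small, so that (a) can be applied to it.

In [12], stage (a) occupies Lemmas 2.3 and 2.4, and stage (b) is Lemma 2.5. Stage (c) is a contradiction argument along a subsequence, with two summations and a second limit of the acceptance ratio. The general frameworks [5, 9] also rest on (a) and (c).

The most concise analysis known to us is that of Curtis, Lubberts and Robinson [3]. They quote (a) from [2], prove (c) by an induction with two cases, and deduce (b). They use exact Hessians and initial radii between two fixed multiples of $\|g_k\|$. Their statements therefore do not contain the theorem of [12], although their scheme can be adapted to it.

In this paper the three stages are replaced by one observation, Lemma 2.3, whose proof uses no calculus. We choose a test point $w$ before the backtracking starts. Every trust region containing $w$ predicts at least the reduction $-m_k(w)$, whatever its radius. If $w$ is short enough, the last such region yields an accepted step. Thus the model decrease is estimated at one point, and the acceptance test is examined at one trial. Statements (b) and (c) become by-products, and (a) is not needed.

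The ingredients are classical. Comparing the solution of (2) with a convenient feasible point goes back to Powell [8]; for methods that reset the radius, see also Martínez and Santos [7]. The principle that backtracking cannot reject a very short step underlies Armijo's rule [1]. Decrease estimates like (9) below are also familiar [3, Lemma 2.5]. Our contribution is the shorter route to such an estimate.

Section 2 describes the algorithm and proves the lemma. Section 3 proves global convergence; the proof of the theorem of [12] is complete at the end of Theorem 3.1. Section 4 draws consequences for convergence rates, and Section 5 concludes.

## 2. THE ALGORITHM AND SOME PROPERTIES

If $g_k\ne0$, let $q_k$ be any vector with $g_k^Tq_k<0$. Let $\hat B_k=B_k+iI$, where $i$ is the least nonnegative integer for which $q_k^T\hat B_kq_k>0$. The paper [12] also mentions the least $i$ that makes $\hat B_k$ positive definite, and everything below holds for either choice. Put

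$$u_k=-\frac{g_k^Tq_k}{\|q_k\|},\qquad s_k=\frac{u_k\|q_k\|^2}{q_k^T\hat B_kq_k}, \tag{3}$$

so that $0<u_k\le\|g_k\|$. For a step $d$, the predicted reduction, the actual reduction and the model error are

$$Pred_k(d)=-m_k(d),\qquad Ared_k(d)=f_k-f(x_k+d),$$

$$e_k(d)=Pred_k(d)-Ared_k(d).$$

The hypotheses of [12] are as follows.

**(H1)** $f\in C^2(\mathbb R^n)$, and $L(x_0)=\{x: f(x)\le f(x_0)\}$ is bounded.

**(H2)** There is a constant $M$ with $\|B_k\|\le M$ for all $k$.

**Remark 2.1.** By (H1), $L(x_0)$ is compact. Hence $f$ has a finite minimum $f_*$, and $\|H\|$ has an upper bound $\Lambda$ on the bounded set $\{x+d: x\in L(x_0),\ \|d\|\le\|g(x)\|\}$. Put $N=\Lambda+2M+1$. Taylor's formula gives $e_k(d)=\frac12d^T(H(\xi)-B_k)d$ for some $\xi$ between $x_k$ and $x_k+d$. So, for $x_k\in L(x_0)$,

$$e_k(d)\le\tfrac12N\|d\|^2\quad\text{whenever }\|d\|\le\|g_k\|. \tag{4}$$

**Remark 2.2.** By (H2), $B_k+iI$ is positive definite for every $i>M$. The shift in $\hat B_k$ is therefore at most $M+1$, so $\|\hat B_k\|\le 2M+1$ and

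$$s_k\ge\frac{u_k}{2M+1}. \tag{5}$$

**Algorithm (A)** [12].

- **Step 0.** Choose $c,\eta\in(0,1)$, $\epsilon\ge0$ and $x_0\in\mathbb R^n$. Put $k=p=0$.
- **Step 1.** Stop if $\|g_k\|\le\epsilon$. Otherwise let $d$ solve (2) with $\alpha=c^ps_k$.
- **Step 2.** If $Ared_k(d)/Pred_k(d)<\eta$, reject $d$, increase $p$ by one and return to Step 1.
- **Step 3.** Accept $d$ and put $x_{k+1}=x_k+d$. Choose $B_{k+1}$, increase $k$ by one, reset $p=0$ and return to Step 1.

When $g_k\neq0$, the model takes negative values arbitrarily near $0$, so $Pred_k(d)>0$ at every trial. Hence accepted steps decrease $f$, and all iterates lie in $L(x_0)$.

**Lemma 2.3.** *Suppose that Algorithm (A) reaches $x_k$ and does not stop there. Let $w\in\mathbb R^n$ and $\gamma>0$ satisfy $\|w\|\le s_k$, $Pred_k(w)\ge\gamma$ and*

$$e_k(d)\le(1-\eta)\gamma\quad\text{whenever }\|d\|\le\|w\|/c. \tag{6}$$

*Then a step is accepted after finitely many trials, and $f_k-f_{k+1}\ge\eta\gamma$.*

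*Proof.* The first trust region contains $w\ne0$, and the radii shrink geometrically. So among the trials performed at $x_k$ there is a last one whose region contains $w$. Its step $d$ minimizes the model on that region, and thus $Pred_k(d)\ge\gamma$.

If $d$ were rejected, the next region would miss $w$, so that $c\|d\|<\|w\|$. Then (6) would give

$$Ared_k(d)\ge Pred_k(d)-(1-\eta)\gamma\ge\eta\,Pred_k(d),$$

which contradicts the rejection. Hence $d$ is accepted, and $f_k-f_{k+1}\ge\eta\,Pred_k(d)\ge\eta\gamma$. ∎

## 3. GLOBAL CONVERGENCE

**Theorem 3.1.** *Assume (H1), (H2), $\epsilon=0$, and $g_k^Tq_k<0$ whenever $g_k\ne0$. Then Algorithm (A) either stops at a stationary point of (1) after finitely many trials, or produces an infinite sequence $\{x_k\}$ with*

$$\lim_{k\to\infty}\left(-\frac{g_k^Tq_k}{\|q_k\|}\right)=0. \tag{7}$$

*Proof.* Let $g_k\ne0$, and take

$$\delta=\frac{c^2(1-\eta)u_k}{N},\qquad w=-\delta\frac{g_k}{\|g_k\|},\qquad\gamma=\tfrac12\delta\|g_k\|. \tag{8}$$

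By (5), $\|w\|=\delta\le s_k$. Since $M\delta\le u_k\le\|g_k\|$,

$$Pred_k(w)\ge\delta\|g_k\|-\tfrac12M\delta^2\ge\gamma.$$

If $\|d\|\le\delta/c$, then $\|d\|\le\|g_k\|$, and (4) gives

$$e_k(d)\le\frac{N\delta^2}{2c^2}=\tfrac12(1-\eta)\delta u_k\le(1-\eta)\gamma.$$

By Lemma 2.3, $x_{k+1}$ is found after finitely many trials, and

$$f_k-f_{k+1}\ge\kappa\,u_k\|g_k\|\ge\kappa\,u_k^2,\qquad\kappa=\frac{c^2\eta(1-\eta)}{2N}. \tag{9}$$

If the algorithm never stops, the decreasing sequence $f_k\ge f_*$ converges, and (9) forces $u_k\to0$. ∎

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, suppose that $\{x_k\}$ is infinite and that, for some $\tau\in(0,1]$,*

$$-g_k^Tq_k\ge\tau\|g_k\|\,\|q_k\|\quad\text{for all }k. \tag{10}$$

*Then $\|g_k\|\to0$.*

*Proof.* Condition (10) says that $\|g_k\|\le u_k/\tau$. ∎

Lemma 2.3 uses neither second derivatives nor the formula for $s_k$. It therefore also gives the following extension.

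**Theorem 3.3.** *Assume that $f\in C^1(\mathbb R^n)$, $L(x_0)$ is bounded, (H2) holds and $\epsilon=0$. Run Algorithm (A) with arbitrary initial radii $s_k>0$. Then it either stops at a stationary point after finitely many trials, or produces an infinite sequence with $\min\{s_k,\|g_k\|\}\to0$. For the radii (3), this limit implies (7).*

*Proof.* Fix $\sigma>0$. The gradient is uniformly continuous on the set of points within distance $1$ of $L(x_0)$. By the mean value theorem and (H2), there is therefore a $\delta\in(0,\sigma]$, independent of $k$, such that $M\delta\le\sigma$ and

$$e_k(d)\le\tfrac12c(1-\eta)\sigma\|d\|\quad\text{whenever }\|d\|\le\delta/c.$$

Suppose that $\min\{s_k,\|g_k\|\}\ge\sigma$. Put $w=-\delta g_k/\|g_k\|$ and $\gamma=\delta\sigma/2$. Then $\|w\|\le s_k$, $Pred_k(w)\ge\delta\sigma-M\delta^2/2\ge\gamma$, and (6) holds. By Lemma 2.3, iteration $k$ ends and decreases $f$ by at least $\eta\delta\sigma/2$.

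Every nonstationary iterate satisfies the supposition for some $\sigma$, so every inner loop ends. For a fixed $\sigma$, only finitely many iterates satisfy it, because $f$ is bounded below. This proves the limit. For the radii (3), inequality (5) gives $u_k\le(2M+1)\min\{s_k,\|g_k\|\}$, and (7) follows. ∎

**Remark 3.4.** Exact solution of (2) was used only to obtain $m_k(d)<0$ and to compare $d$ with a feasible $w$ on the ray through $-g_k$. The results of this section thus hold for any feasible trial steps whose model value is at most the minimum of $m_k$ on the feasible part of that ray.

## 4. CONVERGENCE RATE

Inequality (9) yields a global rate of the order known for related methods [3, 5].

**Theorem 4.1.** *Under the hypotheses of Corollary 3.2, for every $K\ge1$,*

$$\min_{0\le k<K}\|g_k\|^2\le\frac{f_0-f_*}{\kappa\tau K}.$$

*Proof.* By (9) and (10), $f_k-f_{k+1}\ge\kappa\tau\|g_k\|^2$. Sum over $k<K$. ∎

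The local rates in [12, Theorems 4.1 and 4.2] follow from Theorem 3.1 by the classical argument of Dennis and Moré [4], which we include for completeness.

**Theorem 4.2.** *Assume (H1), (H2), and that Algorithm (A) produces an infinite sequence $x_k\to x^*$. Let $H(x^*)$ and all $B_k$ be positive definite, let $q_k=-B_k^{-1}g_k$, and suppose that*

$$\|(B_k-H(x^*))q_k\|=o(\|q_k\|). \tag{11}$$

*Then the convergence is super-linear. If $B_k=H_k$, then (11) is automatic, and the convergence is quadratic provided that $H$ is Lipschitz continuous near $x^*$.*

*Proof.* Here $\hat B_k=B_k$ and $s_k=\|q_k\|$, so the first trial step is $q_k$. By (11), there is a $\mu>0$ such that

$$u_k=q_k^TB_kq_k/\|q_k\|\ge\mu\|q_k\|$$

for large $k$. Theorem 3.1 gives $q_k\to0$. Hence $g_k=-B_kq_k\to0$ and $g(x^*)=0$.

For large $k$ we have $Pred_k(q_k)\ge\mu\|q_k\|^2/2$, while $e_k(q_k)=o(\|q_k\|^2)$ by Taylor's formula and (11). So $q_k$ is eventually accepted, and then

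$$g_{k+1}=\int_0^1\big(H(x_k+tq_k)-B_k\big)q_k\,dt.$$

This is $o(\|q_k\|)$ by (11), and it is $O(\|q_k\|^2)$ if $B_k=H_k$ and $H$ is Lipschitz continuous near $x^*$. Finally, $\|q_k\|\le\|g_k\|/\mu$, and near $x^*$ the norm $\|g(x)\|$ lies between two positive multiples of $\|x-x^*\|$. Both rates follow. ∎

**Remark 4.3.** The remaining assertion [12, Theorem 4.3] is that $H(x^*)$ is positive semi-definite whenever $B_k=H_k$ and $x_k\to x^*$. It does not hold for all $q_k$ satisfying (10). Take

$$f(y,z)=\tfrac12y^2-\tfrac16z^2+z^4,\qquad x_0=(1,0),\qquad q_k=\tfrac12(-1,\sqrt3).$$

At $x_k=(t,0)$ with $t>0$, condition (10) holds with $\tau=1/2$. Also $q_k^TH_kq_k=0$, so $i=1$ and $s_k=t/2$. On the first trust region,

$$m_k(d)\ge td_1+\tfrac23d_1^2-\tfrac1{24}t^2,$$

with equality on the boundary. The right side is strictly increasing for $d_1\ge-t/2$, so the trial step is $(-t/2,0)$. It is accepted with ratio $1$. Thus (H1) and (H2) hold, but $x_k$ tends to the saddle point $0$.

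## 5. CONCLUSIONS AND FUTURE RESEARCH

The global convergence theorem of Shi, Zhang and Shen follows from examining a single trial per iteration, namely the last one whose trust region contains a fixed test point. The direction $q_k$ matters only through the lower bound (5) on the initial radius. With a bounded level set and bounded model matrices, one continuous derivative is enough.

Lemma 2.3 does not use the quadratic form of the model. It would be natural to try it on constrained and nonsmooth trust region methods that reset the radius, where a good test point may be easier to find than a decrease estimate valid for all radii.
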